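# Bounding Stored Information by Membership Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model that stores little information about its training set is known to resist membership inference. We ask the converse question: how much can a learning algorithm store if the Bayesian attacker has advantage at most $\delta$ under every data distribution? First, for $n$ records from an alphabet of size $N$, we prove that no such algorithm stores more than $2\log n+2+\delta\log_+(N/n^2)$ nats per record. Storage beyond a logarithmic allowance therefore always yields a membership attack. Second, we solve the problem asymptotically for uniform data, for every fixed $\delta$ and all $N\gg n$. If $N\gg n^2$, the allowance is attained for every $\delta>0$, and we determine the constant term. If $N\ll n^2$, the model can store everything except $(\omega_\delta+o(1))\sqrt{2N}$ nats, with $\omega_\delta$ explicit, and it cannot store more.

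**Keywords:** Membership Inference, Memorization, Mutual Information.

## 1. Introduction

Two quantities are commonly used to describe what a trained model reveals about its training set. One is the mutual information between the training set and the model parameters, which measures what the model *stores*. The other is the success rate of the best Membership Inference Attack (MIA), which measures what the model *leaks* about an individual.

Del Grosso, Pichler, Palamidessi and Piantanida [1] start from the intuition that leakage should be proportional to storage. They prove one direction: the stored information bounds the gain of the Bayesian attacker. For a single data distribution the other direction is false, because a model can store almost all of its training set and still be independent of each record [6].

A privacy guarantee, however, should not depend on the designer having guessed the data distribution correctly. We therefore ask: *how much information can an algorithm store while resisting the Bayesian attacker under every data distribution?*

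We find that the intuition of [1] then becomes a theorem, up to an allowance of about $2\log n$ nats per record. For algorithms that ignore the order of their input, the allowance is about $\log n$. It equals the amount of randomness that an algorithm can verify its training set to contain.

### 1.1. Summary of Contributions

**1.** *Stored information must leak.* For every algorithm and every data distribution, information stored beyond the allowance gives a proportional membership advantage (Theorem 1). The advantage occurs on a finite population drawn from that distribution, at a false positive rate below $1/n$.

**2.** *The exact trade-off.* For uniform data, we determine the least amount of information that a model must be missing (Theorem 2). It is given by the mean logarithm of a Poisson confidence limit. An explicit algorithm attains it.

**3.** *A transition at the birthday threshold.* For $N\gg n^2$ we obtain the largest stored information up to $o(1)$ nats per record. For $n\ll N\ll n^2$ we obtain the least missing information up to a factor $1+o(1)$, and it does not depend on $n$ (Corollary 1).

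**4.** *Examples.* Known lower bounds on memorization now imply membership attacks. Conversely, the allowance is large enough to enable attribute inference on the whole training set (Section 4).

### 1.2. Related Work

**Membership Inference:** MIAs against learned models were developed in [2] and formalized in [3]. The optimal attacker is studied in [1, 4]. The information-theoretic bounds of [1, 5] limit the attacker in terms of mutual information. We prove the reverse inequality.

**Storage without Leakage:** The constructions in [6, 7] store information about a sample while remaining independent of each record. They are tailored to one known distribution. Theorem 1 limits how far this effect can extend to all distributions.

**Memorization:** Brown et al. [8] give tasks on which every accurate learner stores a constant fraction of its data. Attias et al. [9] obtain both information lower bounds and tracing attacks from accuracy in convex optimization. Levi and Dagan [10] convert membership tests into reconstruction attacks. Our attack is derived from the stored information alone, with no assumption on the task or the accuracy.

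**Differential Privacy:** By [11, Lemma 3], a $(0,\delta)$-differentially private algorithm stores at most $2\delta\log(N+1)+2H_2(\delta)$ nats per independent record, where $H_2$ is the binary entropy. Our hypothesis is weaker, since it concerns a random target and an attacker who knows no other record. Corollary 1 shows that this bound fails under the weaker hypothesis.

**Techniques:** Hiding the training set in a larger sample is the idea behind conditional mutual information [12]. Haghifam et al. [13] showed that, for finite output spaces, this quantity tends to the mutual information as the larger sample grows. We bound each increment along the way by a membership advantage, in the spirit of the area theorems of coding theory [14]. Our algorithm uses leftover hashing [15], the randomness in the order of a sample [16], and collision statistics from uniformity testing [17, 18]. The passage from tests to confidence limits follows Pratt [19].

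## 2. Preliminaries

Logarithms are natural, $x_+=\max\{x,0\}$, and $\log_+x=(\log x)_+$. Records take values in a finite set $\mathcal Z$ of size $N$. Throughout,
$$
b\triangleq\binom n2,\qquad \lambda\triangleq\frac bN,\qquad \sigma\triangleq\sqrt{1+\lambda}.
$$

### 2.1. Learning and Inference

The training set $\mathbf Z=(Z_1,\dots,Z_n)$ is i.i.d., and $\mathbf X$ denotes the multiset of its entries. A learning algorithm $\mathcal A$ is a Markov kernel from $\mathcal Z^n$ to an arbitrary parameter space, with output $\hat\theta$. It is *symmetric* if it depends on $\mathbf Z$ only through $\mathbf X$. The *stored information* is $I(\mathbf Z;\hat\theta)$.

### 2.2. Attack Model and Assumptions

We use the attacker of [1]. It knows $\mathcal A$ and the data distribution, observes $\hat\theta$ and a target record, and is computationally unbounded. A strategy $\varphi(\theta,s)\in[0,1]$ gives the probability of declaring $s$ a member.

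**Definition 1 (Membership advantage).** Let $\mathbf Z\sim Q^n$, $Z'\sim Q$ and a uniform index $J\in\{1,\dots,n\}$ be independent. The *advantage* of $\varphi$ is its true positive rate $\mathbb E\varphi(\hat\theta,Z_J)$ minus its false positive rate $\mathbb E\varphi(\hat\theta,Z')$. Let $\Delta(\mathcal A,Q)$ be the largest advantage of any strategy, and put
$$
\Delta^*(\mathcal A)\triangleq\sup_Q\Delta(\mathcal A,Q).
$$

Thus $\Delta(\mathcal A,Q)$ is the total variation distance in [1, Proposition 1]. With equal priors, the Bayesian attacker succeeds with probability $(1+\Delta(\mathcal A,Q))/2$.

**Definition 2 (Least missing information).** With entropies evaluated for $\mathbf Z$ uniform on $\mathcal Z^n$, let
$$
\Lambda\triangleq\inf_{\Delta^*(\mathcal A)\le\delta}H(\mathbf Z|\hat\theta),\qquad
\Lambda^{\rm sym}\triangleq\inf_{\substack{\Delta^*(\mathcal A)\le\delta\\ \mathcal A\text{ symmetric}}}H(\mathbf X|\hat\theta).
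$$

The largest information that can be stored about uniform data is then $n\log N-\Lambda$.

## 3. Main Results

### 3.1. Stored Information and Success of the Attacker

Suppose that the members are known to lie in a list of $M$ candidates. The following lemma says that, if they are hard to locate, revealing a single non-member is informative.

**Lemma 1 (One non-member).** Let an observation $O$ determine a set $B$ of size $M$, and let $D$ be a random proper subset of $B$. Given $(D,O)$, let $W$ be uniform on $B\setminus D$. Let $(D',W')$ be a conditionally independent copy of $(D,W)$ given $O$. Then
$$
I(D;W|O)\ge-\log\Big(1-\mathbb E\frac{|D\setminus D'|}{M-|D'|}\Big)\ge\frac{\mathbb E|D\setminus D'|}{M}.
$$

*Proof.* By Jensen's inequality,
$$
I(D;W|O)\ge-\log\mathbb E\frac{p(W|O)}{p(W|D,O)}=-\log\mathbb E\sum_{w\in B\setminus D}p(w|O)=-\log\mathrm P\{W'\notin D\}.
$$
Given $(D,D',O)$, the event $W'\in D$ has probability $|D\setminus D'|/(M-|D'|)$. Finally, $-\log(1-x)\ge x$. ∎

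**Theorem 1 (Stored information must leak).** Let $n\ge5$ and $\mathbf Z\sim P^n$, with $P$ arbitrary. Let $\hat P_M$ be the empirical distribution of $M$ independent draws from $P$. Every algorithm satisfies
$$
\begin{aligned}
\frac{I(\mathbf Z;\hat\theta)}n&\le2\log n+2+\sum_{n^2<M\le N}\frac{\mathbb E\,\Delta(\mathcal A,\hat P_M)}{M}\\
&\le2\log n+2+\Delta^*(\mathcal A)\log_+\frac N{n^2}.
\end{aligned}\tag{1}
$$
For symmetric algorithms, $2\log n+2$ can be replaced by $\log n+3$.

*Proof.* Draw a population $\mathbf Y\sim P^M$ and an independent uniform tuple $\mathbf j$ of $n$ distinct indices. Train on $\mathbf Z=\mathbf Y_{\mathbf j}$, which has law $P^n$. Let $D$ be the set of entries of $\mathbf j$, and put
$$
I_M=I(D;\hat\theta|\mathbf Y),\qquad \pi_j=\mathrm P\{j\in D\,|\,\hat\theta,\mathbf Y\}.
$$
We compute $\pi_j$ by Bayes' rule, using densities of the finitely many output laws of $\mathcal A$. Where all likelihoods vanish we set $\pi_j=n/M$. For every value of $\hat\theta$, we then have $\sum_j\pi_j=n$, and $\pi_j=\pi_k$ whenever $Y_j=Y_k$. Define
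$$
a_M=\frac1n\mathbb E\sum_{j\in D}\pi_j=\frac1n\mathbb E\sum_j\pi_j^2,\qquad \alpha_M=a_M-\frac nM .
$$

**Increments.** Let $W$ be a uniform index outside $D$. Conditioning on $W$ leaves the same experiment with $M-1$ records, together with an independent record $Y_W$. Hence
$$
I_M-I_{M-1}=\log\binom Mn-\log\binom{M-1}n-I(D;W|\hat\theta,\mathbf Y).
$$
Apply Lemma 1, with $\mathbb E|D\setminus D'|=n(1-a_M)$. Since $\alpha_M\le1$,
$$
\begin{aligned}
I_M-I_{M-1}&\le\log\Big[\frac M{M-n}\Big(1-\frac{n(1-a_M)}{M-n}\Big)\Big]\\
&=\log\Big[1+\frac{nM\alpha_M}{(M-n)^2}\Big]
\le n\Big[\frac{\alpha_M}M+\frac{2n}{(M-n)^2}\Big].
\end{aligned}\tag{2}
$$

**The attack.** Fix $\mathbf Y$, and take its empirical distribution $\hat P_M$ as the data distribution. The strategy $\varphi(\theta,Y_j)=\pi_j$ has false positive rate exactly $n/M$.

Sampling from $\hat P_M$ amounts to sampling indices with replacement. The indices are distinct with probability at least $1-b/M$, and on that event we recover the experiment above. The true positive rate, averaged over $\mathbf Y$, is therefore at least $a_M-b/M$. This gives
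$$
\alpha_M\le\mathbb E\,\Delta(\mathcal A,\hat P_M)+b/M.\tag{3}
$$

**Large populations.** Let $n_z$ and $M_z$ count the occurrences of $z$ in $\mathbf Z$ and $\mathbf Y$. If $Y_j=z$, then $\pi_j=\mathbb E[n_z|\hat\theta,\mathbf Y]/M_z$. Given $\mathbf Y$, the count $n_z$ is hypergeometric, so $\mathbb E[n_z^2|\mathbf Y]\le(nM_z/M)^2+nM_z/M$. By Jensen's inequality,
$$
na_M\le\mathbb E\sum_{z:M_z>0}\frac{n_z^2}{M_z}\le\frac{n^2}M+\frac{nN}M,\qquad\text{so}\qquad\alpha_M\le\frac NM.\tag{4}
$$

**Summation.** The chain rule gives
$$
I(\mathbf Z;\hat\theta)\le I(\mathbf Z;\mathbf Y)+I_M+I(\mathbf j;\hat\theta|D,\mathbf Y).
$$
The first term vanishes as $M\to\infty$, because the law of $\mathbf Z$ given $\mathbf Y$ converges to $P^n$ on a finite set. The last term is at most $\log n!$, and it is zero for symmetric algorithms. Moreover,
$$
I_{n^2}\le\log\binom{n^2}n\le2n\log n-\log n!.
$$
Sum (2) over $M>n^2$, using (3) for $M\le N$ and (4) for $M>N$. Per record, the error terms total at most
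$$
\sum_{M>n^2}\frac b{M^2}+\sum_{M>N}\frac N{M^2}+\sum_{M>n^2}\frac{2n}{(M-n)^2}\le\frac12+1+\frac2{n-1}\le2 .
$$
This proves (1). The symmetric case follows from $\log n!\ge n\log n-n$. ∎

For $N>n^2$, the proof exhibits a finite population and an attack with false positive rate below $1/n$ and advantage at least
$$
\frac{I(\mathbf Z;\hat\theta)/n-2\log n-2}{\log(N/n^2)},\tag{5}
$$
whenever this number is positive. This parallels [1, Theorem 2], with stored information in the role of the generalization gap.

The final bound in (1) also applies to $N$-valued attributes of records in an arbitrary space. To see this, consider the algorithm that receives the attributes, completes each to a record using the conditional law under $P$, and runs $\mathcal A$. Its worst-case advantage is at most $\Delta^*(\mathcal A)$.

### 3.2. The Least Amount of Missing Information

Let $\Pi_\mu$ be a Poisson variable with mean $\mu$, and let $U$ be independent and uniform on $(0,1)$. Write $F_\mu$ for the distribution function of $\Pi_\mu+U$. The randomized upper confidence limit for a Poisson mean is
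$$
u_\delta(y)\triangleq\inf\{\mu\ge0:F_\mu(y)\le\delta\}.
$$
For $y>0$, the value $F_\mu(y)$ decreases continuously and strictly to $0$ as $\mu$ grows. Hence $u_\delta(y)$ is continuous in $\delta$ and non-decreasing in $y$, and $u_\delta(y)\le\mu$ if and only if $F_\mu(y)\le\delta$. In particular,
$$
\mathrm P\{u_\delta(\Pi_\mu+U)\le\mu\}=\delta.\tag{6}
$$
Define
$$
\Psi_\delta(\lambda)\triangleq\mathbb E\log_+\frac{u_\delta(\Pi_\lambda+U)}\lambda
=\int_\lambda^\infty\mathrm P\{u_\delta(\Pi_\lambda+U)>\mu\}\,\frac{d\mu}\mu.\tag{7}
$$

**Theorem 2 (Exact trade-off).** Fix $\delta\in(0,1)$. If $n\to\infty$ and $N/n\to\infty$, then both $\Lambda$ and $\Lambda^{\rm sym}$ equal
$$
n\,\Psi_\delta(\lambda)+o\big(\min\{n,\sqrt N\}\big).
$$

There is no upper restriction on the growth of $N$. The proof is given in Appendices A–C.

To describe the optimal algorithm, let $C$ be the number of pairs $i<j$ with $Z_i=Z_j$. Let $\Gamma$ be the *profile* of $\mathbf X$, that is, the sorted list of its multiplicities. The profile determines both $C$ and the number $m(\Gamma)$ of distinct orderings of $\mathbf X$.

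> **Algorithm 1** (with parameter $0<\eta<\delta$)
>
> 1. Draw $U$ uniformly from $(0,1)$.
> 2. If $C+U\le\delta$, set $\nu=0$ and return $(U,\Gamma,\mathbf X)$.
> 3. Otherwise, set $\nu=\max\{u_{\delta-\eta}(C+U),\lambda\}+\eta(\sigma+|C-\lambda|)$.
> 4. Set $R=\lceil(b/\nu)^{n-1}/m(\Gamma)\rceil$, and draw a uniformly random function $h$ from multisets of size $n$ to $\{1,\dots,R\}$.
> 5. Return $(U,\Gamma,h,h(\mathbf X))$.

The collisions suggest that each record has at least $\log(b/\nu)$ nats of entropy. The algorithm publishes a hash of the corresponding length. When the estimate is valid, the hash value is nearly uniform even given one training record. The estimate fails with probability at most about $\delta$.

### 3.3. A Transition at the Birthday Threshold

Let $G$ be standard normal, with distribution function $\Phi$. Put $z_\delta=\Phi^{-1}(1-\delta)$ and
$$
\kappa_\delta\triangleq\int_\delta^1\log\log\frac v\delta\,dv,\qquad
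\omega_\delta\triangleq\mathbb E(G+z_\delta)_+=\Phi'(z_\delta)+(1-\delta)z_\delta .
$$

**Proposition 1 (Limits).** The function $\Psi_\delta(\lambda)$ is continuous on $(0,1)\times(0,\infty)$. As $\lambda\to0$, we have $\Psi_\delta(\lambda)=(1-\delta)\log(1/\lambda)+\kappa_\delta+o(1)$. As $\lambda\to\infty$, we have $\sqrt\lambda\,\Psi_\delta(\lambda)\to\omega_\delta$.

*Proof.* For $0<y\le1$ we have $F_\mu(y)=ye^{-\mu}$, so $u_\delta(y)=\log_+(y/\delta)$. By the central limit theorem,
$$
u_\delta(y)=y+(z_\delta+o(1))\sqrt y\qquad(y\to\infty).\tag{8}
$$
Thus there is a constant $c=c(\delta)$ such that, for all $\lambda>0$ and all integers $k\ge0$,
$$
(u_\delta(k+U)-\lambda)_+\le c\,(\sigma+|k-\lambda|).\tag{9}
$$
Continuity follows by dominated convergence.

As $\lambda\to0$, the event $\Pi_\lambda\ge1$ contributes at most $\lambda\log(1/\lambda)+O(\lambda)$ to (7). The event $\Pi_\lambda=0$ contributes
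$$
e^{-\lambda}\int_\delta^1\log_+\frac{\log(v/\delta)}\lambda\,dv=(1-\delta)\log\frac1\lambda+\kappa_\delta+o(1).
$$
As $\lambda\to\infty$, the variable $\sqrt\lambda\log_+(u_\delta(\Pi_\lambda+U)/\lambda)$ converges in law to $(G+z_\delta)_+$ by (8). Its second moment is bounded by (9), so its mean converges too. ∎

**Corollary 1 (Two regimes).** Fix $\delta\in(0,1)$ and let $n\to\infty$.

(a) If $N/n^2\to\infty$, then for uniform data
$$
\sup_{\Delta^*(\mathcal A)\le\delta}\frac{I(\mathbf Z;\hat\theta)}n=\delta\log N+(1-\delta)\log\frac{n^2}2-\kappa_\delta+o(1).
$$
Over symmetric algorithms, the supremum is smaller by $\log n-1+o(1)$.

(b) If $N/n\to\infty$ and $N/n^2\to0$, then $\Lambda$ and $\Lambda^{\rm sym}$ both equal $(\omega_\delta+o(1))\sqrt{2N}$.

*Proof.* Combine Theorem 2 with Proposition 1. For the symmetric case of (a), note that $H(\mathbf X)=n\log N-\mathbb E\log m(\Gamma)$. Here $2^{-C}n!\le m(\Gamma)\le n!$ and $\mathbb EC=\lambda\to0$. ∎

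By part (a), both forms of Theorem 1 are tight up to an additive constant per record, depending only on $\delta$. In particular, no data distribution permits more storage than the uniform one, up to such a constant.

## 4. Examples

### 4.1. One Distribution is not Enough

Let $\mathcal Z$ be the integers modulo $N$. Release $\hat\theta=(Z_1+\xi,\dots,Z_n+\xi)$, where $\xi$ is secret and uniform. For uniform data, $\hat\theta$ is independent of $Z_J$, so the Bayesian attacker can only guess. Yet $I(\mathbf Z;\hat\theta)=(n-1)\log N$. This is the phenomenon of [6], and it shows that Theorem 1 must involve distributions other than $P$. By (5), the same algorithm has $\Delta^*\to1$ as $n$ and $N/n^2$ grow.

### 4.2. Tasks that Require Memorization

Consider $n=10^6$ records of $1000$ bits each. By Theorem 1, an algorithm with $\Delta^*\le0.01$ stores fewer than $53$ bits per record, whatever the data distribution.

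More generally, suppose that records have $O(d)$ bits, where $d/\log n\to\infty$, and that every accurate learner stores $\Omega(nd)$ nats on some instance. Such tasks are constructed in [8]. By (5), every accurate learner then admits an attack with constant advantage and false positive rate below $1/n$, on a finite population drawn from that instance.

### 4.3. Attribute Inference within the Allowance

Let $\mathcal Z=\mathcal V\times\mathcal T$, where the second component is sensitive. Assume uniform data, $N/n^2\to\infty$ and $|\mathcal T|=o(n)$. Run Algorithm 1 with any fixed $\delta$, however small.

With probability tending to one, $C=0$. In that case either $\mathbf X$ is released, or $\nu$ is bounded and $R\ge(cn)^{n-1}$ for a constant $c>0$. An attacker who knows the non-sensitive parts of all training records has at most $|\mathcal T|^n$ candidates for $\mathbf X$. Some wrong candidate matches the hash with probability at most $|\mathcal T|^n/R\to0$. This attacker therefore recovers every sensitive attribute with probability tending to one.

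## 5. Summary and Concluding Remarks

Resistance to membership inference under every data distribution limits what a model can store. For long records, the limit is about $2\log n$ nats per record plus a fraction $\delta$ of the remainder. For $n\ll N\ll n^2$, the model need only omit a number of nats of order $\sqrt N$. In both cases, the optimum is attained by hashing the training set to the length that its collisions justify.

Theorem 1 is non-asymptotic and holds for every data distribution. The exact constants of Theorem 2 concern uniform data, fixed $\delta$ and $N\gg n$, and we have not determined them in other cases. As in [1], the attacker is computationally unbounded and knows the data distribution. Which forms of storage can be exploited efficiently remains open.

## Appendix A. Collision Counts

Let $\mathbf Z\sim Q^n$, and let $K=n-|\{Z_1,\dots,Z_n\}|$, so that $K\le C$. For $\mathcal E\subseteq\mathcal Z$, let $C_{\mathcal E}$ count the pairs $i<j$ with $Z_i=Z_j\in\mathcal E$. Its mean is $\mu_{\mathcal E}=b\sum_{z\in\mathcal E}Q(z)^2$. Write
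$$
\mu=\mu_{\mathcal Z},\qquad \chi=\mu-\lambda=b\sum_z(Q(z)-1/N)^2 .
$$

**Lemma 2.**

(a) The total variation distance between $C_{\mathcal E}$ and $\Pi_{\mu_{\mathcal E}}$ is at most $4n\max_{z\in\mathcal E}Q(z)$.

(b) $\operatorname{Var}C\le\mu+2n\chi/N+4\chi^{3/2}$.

(c) If $Q$ is uniform on $M$ points, the mean and variance of $C-K$ are at most $n^3/M^2$.

*Proof.* (a) We use the Chen–Stein bound [20, Theorem 1]. Consider a sum of indicators $\xi_e$ with mean $\mu_0$, in which each $\xi_e$ is independent of the family outside a neighborhood $B_e\ni e$. Its distance from $\Pi_{\mu_0}$ is at most
$$
\frac1{\mu_0}\sum_e\Big(\sum_{f\in B_e}\mathbb E\xi_e\,\mathbb E\xi_f+\sum_{f\in B_e\setminus\{e\}}\mathbb E\xi_e\xi_f\Big).
$$
Each pair of indices meets fewer than $2n$ pairs. With $c_k=\sum_{z\in\mathcal E}Q(z)^k$, the bound is at most $2n(c_2+c_3/c_2)$, which gives the claim.

(b) Expanding the variance gives $\operatorname{Var}C\le\mu+2nb\operatorname{Var}Q(Z_1)$. Moreover,
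$$
\operatorname{Var}Q(Z_1)\le\sum_zQ(z)(Q(z)-1/N)^2\le\big(1/N+\sqrt{\chi/b}\big)\chi/b .
$$
Now use $n\le2\sqrt b$.

(c) Adding a record whose value already occurs $k$ times increases $C-K$ by $(k-1)_+$. This increment and its square are both at most $k(k-1)$. For $k\sim\mathrm{Bin}(i,1/M)$ with $i<n$, the latter has mean at most $n^2/M^2$. Adding the records one at a time bounds the mean. The Efron–Stein inequality $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$, where $f_i$ omits record $i$, bounds the variance. ∎

It suffices to prove Theorem 2 along subsequences on which $\lambda$ converges in $[0,\infty]$, and we assume this from now on. Note that $n/\sigma\asymp\min\{n,\sqrt N\}$ and $\sigma=o(\sqrt n)$.

## Appendix B. Proof of the Lower Bound in Theorem 2

### B.1. Reduction to Testing

Let $\Delta^*(\mathcal A)\le\delta$, let $\mathbf Z$ be uniform, and put $D=\{Z_1,\dots,Z_n\}$. Since $D$ is a function of $\mathbf X$, it suffices to bound $H(D|\hat\theta)$ from below. We write $\mathbb E_M$ and $\mathrm P_M$ for sampling uniformly from $M$ symbols.

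Start with $B_N=\mathcal Z$. For $M=N,\dots,n+1$, form $B_{M-1}$ by deleting from $B_M$ a uniform element $W_M\in B_M\setminus D$. Then $B_M$ is a uniform superset of $D$ of size $M$. Given $(\mathbf Z,\hat\theta,B_{M-1})$, the element $W_M$ is uniform outside $B_{M-1}$, so it carries no further information about $D$. By Lemma 1,
$$
H(D|\hat\theta,B_M)-H(D|\hat\theta,B_{M-1})=I(D;W_M|\hat\theta,B_M)\ge\frac{\mathbb E|D\setminus D'|}M.
$$

Fix $M$. Let $\pi(z|\theta,B)$ be the posterior probability that $z\in D$ given $\hat\theta=\theta$ and $B_M=B$, set to zero where undefined. Then $\sum_z\pi(z|\theta,B)\le n$ always. Put $g(k)=\mathbb E[\pi(Z_J|\hat\theta,B_M)\,|\,K=k]$. Since $\mathbb E_NK\le\lambda$,
$$
\mathbb E|D\setminus D'|=\mathbb E\sum_{z\in D}\big(1-\pi(z|\hat\theta,B_M)\big)\ge n\big(1-\mathbb E_Ng(K)\big)-\lambda.
$$

Now consider a second experiment. Draw a uniform set $B$ of size $M$, and train on i.i.d. uniform records from $B$. In both experiments, conditionally on $K=k$, the pair formed by the training set and the $M$-set is uniform on
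$$
\{(\mathbf z,B):|B|=M,\ \mathbf z\in B^n,\ K(\mathbf z)=k\}.
$$
In the second experiment, the attack $\varphi(\theta,s)=\pi(s|\theta,B)$ therefore has average true positive rate $\mathbb E_Mg(K)$. Its false positive rate is at most $n/M$. Hence $\mathbb E_Mg(K)\le\delta+n/M$.

Define
$$
\beta_M\triangleq\min\{1-\mathbb E_Ng(K):\ 0\le g\le1,\ \mathbb E_Mg(K)\le\delta+n/M\}.
$$
Summing the non-negative increments, we obtain
$$
\frac{H(D|\hat\theta)}n\ge\sum_{M=n+1}^N\frac{(\beta_M-\lambda/n)_+}M
\ge\int_\lambda^{b/(n+1)}\big(\beta_{\lfloor b/\mu\rfloor}-\lambda/n\big)_+\frac{d\mu}\mu.\tag{10}
$$

### B.2. Evaluation

Throughout, $M=\lfloor b/\mu\rfloor$. Recall that $\lambda/n\to0$.

**The case $\lambda\to0$.** Uniformly for $\lambda\le\mu\le\log(1/\delta)$, we have $n/M=O(\mu/n)$ and
$$
\mathrm P_M\{K=0\}=\prod_{i<n}(1-i/M)=e^{-\mu+O(\mu/n)}.
$$
Every feasible $g$ thus has $g(0)\le\delta e^\mu+O(\mu/n)$. Also, $\mathbb E_Ng(K)\le g(0)+\lambda$. The terms $O(\mu/n)$ and $O(\lambda)$ integrate to $o(1)$ against $d\mu/\mu$ on this range. So (10) is at least
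$$
\int_\lambda^{\log(1/\delta)}(1-\delta e^\mu)\frac{d\mu}\mu-o(1)
=\int_\delta^1\log_+\frac{\log(v/\delta)}\lambda\,dv-o(1)=\Psi_\delta(\lambda)-o(1).
$$

**The case $\lambda\to\lambda_0\in(0,\infty)$.** Fix $\mu>\lambda_0$. By Lemma 2(a,c), the laws of $K$ under $\mathrm P_M$ and $\mathrm P_N$ converge in total variation to those of $\Pi_\mu$ and $\Pi_{\lambda_0}$. The most powerful level-$\delta$ test of $\mu$ against $\lambda_0$ rejects for small counts. By (6), it rejects exactly when $u_\delta(\Pi+U)\le\mu$. Hence
$$
\liminf\beta_M\ge\mathrm P\{u_\delta(\Pi_{\lambda_0}+U)>\mu\}.
$$
By Fatou's lemma and (7), the lower limit of (10) is at least $\Psi_\delta(\lambda_0)$.

**The case $\lambda\to\infty$.** Put $\mu=\lambda+t\sqrt\lambda$ with $t>0$ fixed. By Lemma 2(a,c), under each of $\mathrm P_M$ and $\mathrm P_N$ the variable $(K-\mathbb EK)/\sqrt\lambda$ is asymptotically standard normal. Next,
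$$
\mathbb E_MK=\sum_{i<n}\big(1-(1-1/M)^i\big)
$$
has derivative $b(1-O(n/M))$ with respect to $1/M$. It follows that $\mathbb E_MK-\mathbb E_NK=(t+o(1))\sqrt\lambda$.

The ratio $\mathrm P_N\{K=k\}/\mathrm P_M\{K=k\}$ is proportional to $\prod_{i<n-k}(N-i)/(M-i)$, which decreases in $k$. By the Neyman–Pearson lemma the optimal $g$ is a threshold test, so $\beta_M\to\Phi(z_\delta-t)$. Fatou's lemma gives
$$
\liminf\frac{\sqrt\lambda}nH(D|\hat\theta)\ge\int_0^\infty\Phi(z_\delta-t)\,dt=\omega_\delta.
$$

In all three cases, Proposition 1 yields $H(D|\hat\theta)\ge n\Psi_\delta(\lambda)-o(n/\sigma)$. ∎

## Appendix C. Proof of the Upper Bound in Theorem 2

First, $\Lambda\le\Lambda^{\rm sym}$. Indeed, fix an order on $\mathcal Z$, and append to the output of a symmetric algorithm a permutation chosen uniformly among those that sort $\mathbf Z$. Under every $Q$, this permutation is independent of $(\mathbf X,\hat\theta,Z_J)$, so the advantage is unchanged. The uncertainty remaining about $\mathbf Z$ is then $H(\mathbf X|\hat\theta)$.

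It thus suffices to analyze Algorithm 1. We keep $\eta$ fixed and write $\delta'=\delta-\eta$.

### C.1. A Hashing Bound

**Lemma 3.** For any distribution $Q$ and any $\nu_0,\tau>0$, Algorithm 1 satisfies
$$
\Delta(\mathcal A,Q)\le\mathrm P\{\nu<\nu_0\}+\min\{2n^{-1/4},4\mu/n\}+2\rho+2\tau,
$$
where
$$
\rho\triangleq\mathrm P\Big\{\prod_{i=2}^n\frac{bQ(Z_i)}{\nu_0}>\tau^2e^{-3\sqrt n}\Big\}\le\tau^{-2}e^{3\sqrt n}\Big(\frac\mu{\nu_0}\Big)^{n-1}.\tag{11}
$$

*Proof.* The inequality in (11) is Markov's. By symmetry we may take $J=1$. Profiles are partitions of $n$, so there are at most $e^{\pi\sqrt{2n/3}}\le e^{3\sqrt n}$ of them [21, Theorem 14.5].

The event $\mathcal G=\{\nu\ge\nu_0\}$ is determined by $(U,\Gamma)$. On $\mathcal G$, let $\tilde\theta$ be the output with $h(\mathbf X)$ replaced by a fresh uniform element of $\{1,\dots,R\}$. We claim that, for every $[0,1]$-valued $\psi$,
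$$
\big|\mathbb E\,\mathbf 1_{\mathcal G}\big(\psi(\hat\theta,Z_1)-\psi(\tilde\theta,Z_1)\big)\big|\le\rho+\tau.\tag{12}
$$

Condition on $U$ and $Z_1$, and let $w(\mathbf x)$ be the conditional probability that $\mathbf X=\mathbf x$. The product in (11) is now a function of $\mathbf x$. Call $\mathbf x$ *typical* if this product is at most $\tau^2e^{-3\sqrt n}$. On average, the other multisets contribute at most $\rho$ to (12).

Fix a profile with $\nu\ge\nu_0$, and let $w_\Gamma$ be the total weight of its typical multisets. If $R=1$, this profile contributes nothing. Otherwise, $R\le2(b/\nu_0)^{n-1}/m(\Gamma)$. Since $w(\mathbf x)\le m(\Gamma)\prod_{i\ge2}Q(z_i)$, every typical $\mathbf x$ satisfies $Rw(\mathbf x)\le2\tau^2e^{-3\sqrt n}$.

Over the choice of $h$, the typical weight in each bin has mean $w_\Gamma/R$ and variance at most $\sum w(\mathbf x)^2/R$. Here the sum runs over the typical multisets of the profile. Half the expected $\ell_1$ distance between the bin weights and their means is therefore at most
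$$
\tfrac12\Big(R\sum w(\mathbf x)^2\Big)^{1/2}\le\tau e^{-3\sqrt n/2}\sqrt{w_\Gamma}.
$$
By Cauchy–Schwarz, the sum over profiles is at most $\tau$. This proves (12).

Apply (12) to an attack $\varphi$ and to the function $\theta\mapsto\mathbb E\varphi(\theta,Z')$. The advantage of $\varphi$ is at most
$$
\mathrm P(\mathcal G^c)+2\rho+2\tau+\mathbb E\,\mathbf 1_{\mathcal G}\big(\varphi(\tilde\theta,Z_1)-\varphi(\tilde\theta,Z')\big).
$$
Both $\mathbf 1_{\mathcal G}$ and $\tilde\theta$ depend on the data only through $\Gamma$. The last term is thus at most the total variation distance between $(\Gamma,Z_1)$ and $(\Gamma,Z')$, which we bound in two ways.

By independence and symmetry, $I(Z_1;\Gamma)\le H(\Gamma)/n\le3/\sqrt n$, so Pinsker's inequality gives $2n^{-1/4}$. Alternatively, replacing $Z_1$ by $Z'$ leaves the profile unchanged unless one of them occurs among $Z_2,\dots,Z_n$. That event has probability at most $2(n-1)\mu/b=4\mu/n$. ∎

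### C.2. Privacy under Every Distribution

We show that $\Delta^*(\mathcal A)\le\delta$ for all large $n$. Otherwise, there are distributions $Q=Q_n$ with $\Delta(\mathcal A,Q)>\delta$ along a subsequence. Along a further subsequence, one of the following cases holds.

**Case 1: $\mu\to0$.** Take $\nu_0=\eta$ and $\tau=\mu/n$. Then (11) gives $\rho=o(\mu)$, and $\mathrm P\{\nu<\nu_0\}=\delta\,\mathrm P\{C=0\}$. By Lemma 2(b),
$$
\mathrm P\{C\ge1\}\ge\mu^2/\mathbb EC^2\ge(1-o(1))\mu .
$$
Lemma 3 gives $\Delta(\mathcal A,Q)\le\delta-\delta\mu+o(\mu)$, which is eventually below $\delta$.

**Case 2: $\chi/\sigma\to\infty$.** By Lemma 2(b), $\operatorname{Var}C=o(\chi^2)$. Also $\sqrt\mu=o(\chi)$. By (8), it follows that $(\nu-\mu)/\chi\to\eta$ in probability.

Take $\nu_0=\mu+\eta\chi/2$ and $\tau=1/n$, so that $\mathrm P\{\nu<\nu_0\}\to0$. Eventually $\chi/\mu\ge1/(2\sigma)$, so $(n-1)\log(\nu_0/\mu)=\Omega(n/\sigma)$. This dominates $\sqrt n$, and (11) gives $\rho\to0$. Hence $\Delta(\mathcal A,Q)\to0$.

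**Case 3: $\chi=O(\sigma)$ and $\liminf\mu>0$.** Put $\epsilon=\sigma/\sqrt n\to0$. Split the alphabet into the heavy symbols $\mathcal H=\{z:Q(z)>\epsilon/n\}$ and the light symbols $\mathcal L=\mathcal Z\setminus\mathcal H$.

Since $\epsilon N/n\ge\frac12\sqrt{N/n}\to\infty$, heavy symbols eventually have $Q(z)\ge2/N$. Thus $\mu_{\mathcal H}\le4\chi=O(\sigma)$ and $\mu_{\mathcal L}=\lambda+O(\sigma)$. Take
$$
\nu_0=\mu_{\mathcal L}+\eta\sigma,\qquad\nu_1=\mu_{\mathcal L}+\eta\sigma/2,\qquad\tau=1/n,
$$
and note that $\nu_1\asymp\sigma^2$.

If $\nu<\nu_0$, then $C+U\le\delta$ or $u_{\delta'}(C+U)\le\mu_{\mathcal L}$. Both events have the form $\{C+U\le y\}$, so one contains the other. Using $C\ge C_{\mathcal L}$, Lemma 2(a) and (6),
$$
\mathrm P\{\nu<\nu_0\}\le\max\big\{\delta\,\mathrm P\{C=0\},\ \delta'+4\epsilon\big\}.
$$
The upper limit of the right side is strictly below $\delta$, because $\mathrm P\{C\ge1\}\ge\mu^2/\mathbb EC^2$ is bounded away from zero by Lemma 2(b).

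It remains to show that $\rho\to0$. Let $r(z)=bQ(z)/\nu_1$. On $\mathcal H$ we have $r(z)=\Omega(\sqrt n/\sigma)\to\infty$ uniformly. Therefore
$$
e_n\triangleq n\sum_{z\in\mathcal H}Q(z)\big(1+\log r(z)\big)\le o(1)\,\frac{n\mu_{\mathcal H}}{\nu_1}=o(n/\sigma).
$$
Split $\sum_{i\ge2}\log r(Z_i)$ into its heavy and light terms. The heavy part is non-negative and has mean at most $e_n$. The exponential of the light part has mean
$$
\big(\mu_{\mathcal L}/\nu_1+Q(\mathcal H)\big)^{n-1}\le e^{nQ(\mathcal H)}\le e^{e_n}.
$$
Apply Markov's inequality to each part. For every fixed $c>0$, the whole sum is at most $cn/\sigma$ with probability tending to one. Finally,
$$
\sum_{i\ge2}\log\frac{bQ(Z_i)}{\nu_0}=\sum_{i\ge2}\log r(Z_i)-(n-1)\log\frac{\nu_0}{\nu_1}.
$$
The subtracted term is $\Omega(n/\sigma)$, which dominates $3\sqrt n+2\log n$. Thus $\rho\to0$, and Lemma 3 gives $\limsup\Delta(\mathcal A,Q)<\delta$.

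Each case contradicts the choice of $Q_n$.

### C.3. Missing Information

Let the data be uniform. Given $(U,\Gamma)$ with $\nu>0$, the multiset $\mathbf X$ is uniform on at most $N^n/m(\Gamma)$ possibilities. The expected number of them in the bin of $\mathbf X$ is at most
$$
1+\frac{N^n}{m(\Gamma)R}\le1+\frac b\nu\Big(\frac\nu\lambda\Big)^n.
$$
Whenever $\nu>0$, we have $\nu\ge\max\{\lambda,\eta\}$. Jensen's inequality therefore gives
$$
H(\mathbf X|\hat\theta)\le nE_\eta+\log(1+b/\eta),\qquad E_\eta\triangleq\mathbb E\Big[\mathbf 1\{\nu>0\}\log\frac\nu\lambda\Big].
$$
The term $\log(1+b/\eta)$ is $o(n/\sigma)$.

**The case $\lambda\to0$.** By (9), the event $C\ge1$ contributes at most $\lambda\log(1/\lambda)+O(\lambda)$ to $E_\eta$. On $\{C=0,\ U>\delta\}$, eventually $\nu\le\log(U/\delta')+2\eta$. Hence
$$
E_\eta\le(1-\delta)\log\frac1\lambda+\int_\delta^1\log\Big(\log\frac v{\delta'}+2\eta\Big)dv+o(1).
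$$
The integral decreases to $\kappa_\delta$ as $\eta\to0$.

**The case $\lim\lambda>0$.** Here $\mathbb E(C-\lambda)^2\le\lambda$ by Lemma 2(b), so
$$
E_\eta\le\mathbb E\log_+\frac{u_{\delta'}(C+U)}\lambda+\frac{2\eta\sigma}\lambda .
$$
By (9), the variable $\sigma\log_+(u_{\delta'}(C+U)/\lambda)$ has bounded second moment. The same holds with $\Pi_\lambda$ in place of $C$. By Lemma 2(a), the laws of $C$ and $\Pi_\lambda$ are within $4n/N\to0$ in total variation. Therefore
$$
\sigma E_\eta\le\sigma\Psi_{\delta'}(\lambda)+2\eta\sigma^2/\lambda+o(1).
$$
The ratio $\sigma^2/\lambda$ is bounded, and by Proposition 1 the limit of $\sigma\Psi_{\delta'}(\lambda)$ is continuous in $\delta'$.

In both cases, letting $n\to\infty$ and then $\eta\to0$ gives $\Lambda^{\rm sym}\le n\Psi_\delta(\lambda)+o(n/\sigma)$. ∎

## References

[1] G. Del Grosso, G. Pichler, C. Palamidessi, P. Piantanida, Bounding information leakage in machine learning, Neurocomputing (2023).

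[2] R. Shokri, M. Stronati, C. Song, V. Shmatikov, Membership inference attacks against machine learning models, IEEE S&P, 2017.

[3] S. Yeom, I. Giacomelli, M. Fredrikson, S. Jha, Privacy risk in machine learning: Analyzing the connection to overfitting, IEEE CSF, 2018.

[4] E. Aubinais, E. Gassiat, P. Piantanida, Fundamental limits of membership inference attacks on machine learning models, JMLR 26 (2025).

[5] S. K. Jha et al., An extension of Fano's inequality for characterizing model susceptibility to membership inference attacks, arXiv:2009.08097.

[6] H. Harutyunyan, G. Ver Steeg, A. Galstyan, Formal limitations of sample-wise information-theoretic generalization bounds, arXiv:2205.06915.

[7] B. Rassouli, F. Rosas, D. Gündüz, Data disclosure under perfect sample privacy, IEEE Trans. Inf. Forensics Secur. 15 (2020).

[8] G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar, When is memorization of irrelevant training data necessary for high-accuracy learning?, STOC, 2021.

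[9] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. M. Roy, Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing, ICML, 2024.

[10] A. Levi, Y. Dagan, A theoretical reduction from membership inference to reconstruction attacks against learners, arXiv:2611.11680.

[11] P. Cuff, L. Yu, Differential privacy as a mutual information constraint, ACM CCS, 2016.

[12] T. Steinke, L. Zakynthinou, Reasoning about generalization via conditional mutual information, COLT, 2020.

[13] M. Haghifam, J. Negrea, A. Khisti, D. M. Roy, G. K. Dziugaite, Sharpened generalization bounds based on conditional mutual information and an application to noisy, iterative algorithms, NeurIPS, 2020.

[14] A. Ashikhmin, G. Kramer, S. ten Brink, Extrinsic information transfer functions: Model and erasure channel properties, IEEE Trans. Inf. Theory 50 (2004).

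[15] R. Impagliazzo, L. Levin, M. Luby, Pseudo-random generation from one-way functions, STOC, 1989.

[16] P. Elias, The efficient construction of an unbiased random sequence, Ann. Math. Statist. 43 (1972).

[17] L. Paninski, A coincidence-based test for uniformity given very sparsely sampled discrete data, IEEE Trans. Inf. Theory 54 (2008).

[18] I. Diakonikolas, T. Gouleakis, J. Peebles, E. Price, Collision-based testers are optimal for uniformity and closeness, Chicago J. Theoret. Comput. Sci. (2019).

[19] J. W. Pratt, Length of confidence intervals, J. Amer. Statist. Assoc. 56 (1961).

[20] R. Arratia, L. Goldstein, L. Gordon, Two moments suffice for Poisson approximations: The Chen–Stein method, Ann. Probab. 17 (1989).

[21] T. M. Apostol, Introduction to Analytic Number Theory, Springer, 1976.
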